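# Learning holomorphic maps in trace norm and the limits of type and cotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogates for parametrized physical models are often built from a few evaluations of a holomorphic map. If the parameter sensitivities are $\ell^p$-summable and the outputs lie in a Hilbert space, then the optimal error from $m$ samples is essentially $m^{1/2-1/p}$. Adcock, Brugiapaglia, Dexter, and Moraga conjectured the same rate for Banach-valued outputs. This paper proves the conjectured exponent for the trace class, the natural space for covariance operators and quantum states, which is not a lattice and has no nontrivial Rademacher type. The estimator uses i.i.d. samples, is stable under worst-case noise, and rests on a dimension-free regression bound in trace norm. In the opposite direction, the paper constructs reflexive spaces, with nontrivial type and cotype arbitrarily close to two, in which the conjecture fails. There, worst-case noise of any positive size forces every adaptive randomized algorithm to have error almost as large as $m^{1-1/p}$.

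## 1. Introduction

Many tasks in scientific machine learning ask for an approximation of a map $f$ from infinitely many parameters to a state in a Banach space $V$. For large families of differential equations, $f$ is holomorphic and its sensitivities to the parameters form an $\ell^p$ sequence with $p<1$. Sparse polynomial interpolation at $m$ points then has error of order $m^{1-1/p}$ [11]. When $V$ is a Hilbert space, orthogonality improves the root mean square error to essentially $m^{1/2-1/p}$, which is optimal [3, 4]. We call this the *Hilbert rate*.

However, the application usually dictates the output norm. For example, the trace distance between two quantum states controls the error in every bounded observable at once, while the Hilbert–Schmidt distance does not. Adcock, Brugiapaglia, Dexter, and Moraga [2, Section 1.2] conjectured that the Hilbert rate persists, up to logarithms, for Banach-valued maps. Their data model allows label errors with no structure other than a small norm.

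The usual substitutes for orthogonality are Rademacher type and cotype, so one might expect them to decide where the conjecture holds. This paper shows that nontrivial type is neither necessary nor sufficient for stable learning with the Hilbert exponent. It remains insufficient when combined with cotype close to two.

### 1.1. Contributions

The paper has three main results.

- **(C1)** We prove a dimension-free bound for regression in trace norm. For $N$ bounded features whose operator coefficients have total trace norm $R$, the squared error from $2n$ samples is $O(R^2\log(Nn)/n)$ under every input distribution.
- **(C2)** We show that the optimal exponent for holomorphic maps into the trace class is $1/p-1/2$. The estimator uses i.i.d. samples and tolerates polynomially small worst-case noise.
- **(C3)** For every $q>2$ and $\tau\in(1,2)$, we construct a space of cotype $q$ and nontrivial type in which the minimax error is at least of order $m^{1/\tau-1/p}$ at every positive noise level.

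### 1.2. Related work

Polynomial approximation of parametric holomorphic maps is developed in [10, 11]. Deterministic lower bounds of order $m^{1/2-1/p}$ appear in [3]. Nearly matching Hilbert-valued upper bounds from i.i.d. samples appear in [4], which records the Banach-valued case as open. For Banach outputs and known anisotropy, [2] obtains the exponent $1/p-2$. The later work [5] obtains $1/p-3/2$ in the Bochner norm and $1/p-1$ in the weaker Pettis norm. Minimax theory under stochastic noise in Hilbert spaces is the subject of [15], and [8] surveys the area. To our knowledge, the Hilbert exponent was not previously known for the trace class.

Standard methods for learning over trace norm balls use entropy or Schatten regularizers, and their guarantees grow with the logarithm of the matrix dimension [1, 18]. We remove the dimension by learning a reference operator from the labels. The resulting weighted norms are those of Kosaki [19], and the comparison argument is related to the operator smoothing of Datta and Renner [12]. We combine it with two known tools: stability of regularized risk minimization [23] and restarts with truncation [17].

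The spaces in (C3) borrow a mechanism from the nonreflexive spaces of nontrivial type of James [16] and Pisier and Xu [22]: rare large values of a random sum are charged to a coarser scale. We carry this out on graphs of large girth. Such graphs also separate local from global geometry in [9].

### 1.3. Notation

Banach spaces are real. Let $\mathcal S_q$ denote the self-adjoint Schatten class on $\ell^2(\mathbb N;\mathbb C)$, with norm $\|a\|_q=(\operatorname{tr}|a|^q)^{1/q}$. General trace class outputs reduce to this case by taking real and imaginary parts. Inequalities between operators refer to the semidefinite order. The conjugate exponent of $q$ is $q'$. We write $\lesssim$ for inequality up to a constant that is independent of the sample size and the target.

Let $\epsilon_i$ be independent random signs. A space has *type* $t$ if $(\mathbb E\|\sum\epsilon_ix_i\|^2)^{1/2}\le C(\sum\|x_i\|^t)^{1/t}$ for all finite families. It has *cotype* $q$ if $(\sum\|x_i\|^q)^{1/q}\le C(\mathbb E\|\sum\epsilon_ix_i\|^2)^{1/2}$. Type $t>1$ is called *nontrivial*.

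### 1.4. Outline

Section 2 formulates the problem. Section 3 treats trace class outputs (Contributions (C1) and (C2)), and Section 4 gives the lower bound (Contribution (C3)). Section 5 concludes. Appendices A and B contain the proofs.

## 2. Stable learning of Banach-valued holomorphic maps

This section recalls the model class (Subsection 2.1) and defines the minimax error (Subsection 2.2).

### 2.1. A review of holomorphic model classes

Equip $\mathcal U=[-1,1]^{\mathbb N}$ with the uniform product measure, and let $\|\cdot\|_{L^2}$ be the Bochner norm of $V$-valued maps. For $\chi\ge1$, define the Bernstein ellipse $\mathcal E(\chi)=\{(z+z^{-1})/2:1\le|z|\le\chi\}$. For a nonnegative sequence $b$, let $\mathcal R(b)$ be the union of all products $\prod_j\mathcal E(\chi_j)$ such that

$$\sum_j\Bigl(\frac{\chi_j+\chi_j^{-1}}2-1\Bigr)b_j\le1.$$

**Definition 2.1** (model class). Let $0<p<1$. The class $\mathcal H_p(V)$ consists of the continuous maps $f\colon\mathcal U\to V$ that extend holomorphically to $\mathcal R(b)$, with norm at most one in the complexification of $V$, for some nonincreasing $b$ with $\|b\|_p\le1$.

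This is the class $\mathcal H(p,\mathsf M)$ of [4]. Taking $b_j=N^{-1/p}$ for $j\le N$ and $b_j=0$ otherwise gives $\sum b_j|z_j|\le2$ on $\mathcal R(b)$. Hence

$$y\mapsto\frac{N^{-1/p}}2\sum_{j=1}^Ny_jv_j\quad\text{belongs to }\mathcal H_p(V)\text{ whenever }\max_j\|v_j\|\le1.\tag{2.1}$$

We write $\psi_\nu$ for the orthonormal Legendre polynomials, indexed by finitely supported multi-indices, and $f_\nu$ for the coefficients of $f$. Recall that $\|\psi_\nu\|_\infty=\prod_j(2\nu_j+1)^{1/2}$.

### 2.2. The learning framework

An algorithm with random seed $\zeta$ selects $y_1,\dots,y_m\in\mathcal U$, receives labels $Y_i=f(y_i)+e_i$, and returns $\hat f$. Each point may depend measurably on $\zeta$ and on earlier labels.

**Definition 2.2** (minimax error). For $\delta\ge0$, let

$$\operatorname{err}_\delta(f,\zeta)=\sup_{\max_i\|e_i\|\le\delta}\|f-\hat f\|_{L^2},\qquad \mathfrak R_m(V,\delta)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal H_p(V)}\mathbb E\operatorname{err}_\delta(f,\zeta).$$

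Outer expectations are used where necessary. The target is fixed before the seed is drawn, while the errors may depend on the seed. Thus, an upper bound must hold for all small errors simultaneously, as is customary in compressed sensing.

## 3. Statistical theory for trace class outputs

The space $\mathcal S_1$ contains $\ell^1$, so averaging independent errors need not reduce them. It is also not isomorphic to a Banach lattice [14], so it offers no coordinates in which to solve separate scalar problems. Subsection 3.1 describes an estimator that avoids both obstacles, and Subsection 3.2 states its guarantees.

### 3.1. Setup and estimator

Fix $\theta\in(0,1/2]$ and $\gamma>0$, and put $r=1/(1-\theta)$.

**Assumption 3.1** (dictionary). The countably many real measurable features $\varphi_\nu$ satisfy $\sum_\nu|\varphi_\nu(y)|^{1/\theta}\le1$ for every $y$.

Given $2n$ data pairs, use the first half to form the *reference operator*

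$$\rho=\frac{\sum_{i\le n}|Y_i|}{\max(\gamma,\sum_{i\le n}\|Y_i\|_1)}.$$

For $z\in\ell^r(\mathcal S_r)$, define $A(y)z=\sum_\nu\varphi_\nu(y)\rho^{\theta/2}z_\nu\rho^{\theta/2}$. Since $\operatorname{tr}\rho\le1$, Hölder's inequality gives $\|A(y)z\|_1\le\|z\|$. Use the second half to solve the convex problem

$$\hat z=\operatorname*{argmin}_{z\in\ell^r(\mathcal S_r)}\ \sum_{i=n+1}^{2n}\|A(y_i)z-Y_i\|_1^2+\frac3\theta\|z\|^2.\tag{3.1}$$

The *base estimator* is $\hat f=\sum_\nu\hat a_\nu\varphi_\nu$, where $\hat a_\nu=\rho^{\theta/2}\hat z_\nu\rho^{\theta/2}$. For holomorphic maps, we apply it a bounded number of times to successive residuals, with rescaled Legendre polynomials as features. Appendix A.3 specifies the parameters.

### 3.2. Main results

The first theorem requires no assumption on the input distribution.

**Theorem 3.2** (trace norm regression: dimension-free bound). *Let Assumption 3.1 hold. Let $f=\sum_\nu a_\nu\varphi_\nu$ with $a_\nu\in\mathcal S_1$, and let $R\ge\max(\gamma,\sum_\nu\|a_\nu\|_1)$. If the $y_i$ are i.i.d. with any law $\mu$ and $Y_i=f(y_i)$, then the base estimator satisfies*

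$$\mathbb E\int\|f(y)-\hat f(y)\|_1^2\,\mu(dy)\le\frac{100\,n^{4\theta}R^2}{\theta n}.$$

For $N$ features bounded by one and $Nn\ge8$, take $\theta=1/\log(Nn)$ and divide the features by $N^\theta\le e$. This gives the bound in (C1).

The second theorem identifies the optimal exponent.

**Theorem 3.3** (holomorphic maps: convergence rate in trace norm). *Let $0<p<1$ and $0<\alpha<1/p-1/2$. There are constants $C$ and $\kappa$, depending only on $p$ and $\alpha$, and an estimator based on $m$ i.i.d. uniform points such that*

$$\sup_{f\in\mathcal H_p(\mathcal S_1)}\mathbb E\operatorname{err}_\delta(f,\zeta)\le C\,(m^{-\alpha}+m^\kappa\delta)\tag{3.2}$$

*for all $m\ge1$ and $\delta\in[0,1]$. The estimator does not depend on $\delta$. Conversely, $\mathfrak R_m(\mathcal S_1,0)\gtrsim m^{1/2-1/p}$.*

#### 3.2.1. Discussion

Theorem 3.3 applies to matrices of every size with the same constants. It also shows that adaptive sampling cannot improve the exponent. The arbitrarily small loss in $\alpha$ is present in the Hilbert-valued bound for the same class [4, Theorem 4.3]. We do not prove the logarithmic refinement known in Hilbert spaces for a fixed sequence $b$. The exponent $\kappa$ from our proof is large.

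**Remark 3.4** (snapshot methods). Let $N=2m$ and $f(y)=\frac12N^{-1/p}\operatorname{diag}(y_1,\dots,y_N)$. By Lemma B.4, an estimator with values in the span of the exact labels has error $\gtrsim m^{1/\tau-1/p}$ for every $\tau\in(1,2)$. Ordinary least squares and principal component decoders therefore cannot attain (3.2) when $\alpha>1/p-1$.

## 4. Lower bounds under type and cotype assumptions

The trace class has cotype two [24]. This section shows that nearly the same cotype, even together with nontrivial type, does not yield the conclusion of Theorem 3.3.

### 4.1. Main result

**Theorem 4.1** (stable learning: failure of the Hilbert rate). *Let $q>2$ and $\tau\in(1,2)$. There is a separable reflexive Banach space $V$ of cotype $q$ and nontrivial type such that*

$$\mathfrak R_m(V,\delta)\ge\frac{(2m)^{1/\tau-1/p}}{96\sqrt{\tau'}}$$

*for all $p\in(0,1)$, $m\ge1$, and $\delta>0$. Moreover, every algorithm has a target for which $\operatorname{err}_\delta$ is at least twice this bound with probability at least $1/2$.*

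The proof places one target at each vertex of an expander and colors the edges by possible query sequences. Adjacent targets are far apart, but nearly agree on the queries named by their edge. The main difficulty is to impose all these approximate identities while retaining type and cotype.

### 4.2. Sample complexity comparison

Let $\alpha_*(V)$ be the supremum of all $\alpha$ such that $\inf_{\delta>0}\mathfrak R_m(V,\delta)=O(m^{-\alpha})$. The two preceding theorems have the following immediate consequence.

**Corollary 4.2** (comparison of exponents). *It holds that $\alpha_*(\mathcal S_1)=1/p-1/2$. For every $\eta>0$, some reflexive space $V$ of cotype $2+\eta$ and nontrivial type has $\alpha_*(V)\le1/p-1+\eta$.*

The bound in Theorem 4.1 does not depend on $\delta$. It therefore excludes every estimate of the form $m^{1/2-1/p}\operatorname{polylog}(m)+K_m\delta$, however fast $K_m$ grows. This refutes the conjecture of [2] under worst-case noise. The dependence of the errors on the seed is used in the proof, and the theorem makes no assertion about exact data or independent noise.

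## 5. Conclusion

This paper shows that holomorphic maps into the trace class can be learned stably from i.i.d. data with the Hilbert exponent. It also shows that stable learning can lose almost the entire factor $m^{1/2}$ in spaces with nontrivial type and cotype close to two.

Some questions remain. It would be useful to reduce the noise amplification in (3.2), particularly for labels obtained by quantum tomography. We also do not know whether Theorem 4.1 holds with cotype exactly two, or whether finite cotype suffices for randomized learning from exact data.

## Appendix A. Proofs for Section 3: Statistical theory for trace class outputs

### A.1. Supporting operator inequalities

We use three standard facts [7, Chapters V and X]. They extend from matrices to Schatten classes by finite-rank approximation. Let $0<t\le1$.

- **(F1)** If $0\le a\le b$, then $a^t\le b^t$. Hence $a^{t/2}=b^{t/2}U$ for a contraction $U$.
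- **(F2)** If $a,b\ge0$, then $\|a^t-b^t\|_{1/t}\le\|a-b\|_1^t$.
- **(F3)** It holds that $\||a|-|b|\|_1^2\le2\|a+b\|_1\|a-b\|_1$.

Identify $\ell^r(\mathcal S_r)$ with block diagonal operators. The Ball–Carlen–Lieb inequality [6] and $r-1\ge\theta$ give

$$\Bigl\|\frac{z+z'}2\Bigr\|^2+\theta\Bigl\|\frac{z-z'}2\Bigr\|^2\le\frac{\|z\|^2+\|z'\|^2}2.$$

Thus, the sum $J$ of a continuous nonnegative convex function and $3\theta^{-1}\|\cdot\|^2$ has a unique minimizer $\bar z$. Comparison with the midpoint shows that

$$J(z)-J(\bar z)\ge\tfrac32\|z-\bar z\|^2.\tag{A.1}$$

### A.2. Proofs for trace norm regression

The first lemma shows that the labels nearly determine a dominating operator, in any dimension.

**Lemma A.1** (reference operator). *Let $\sigma$ be a positive definite matrix with $\operatorname{tr}\sigma\le R$. Let $X,X_1,\dots,X_n$ be i.i.d. with $-\sigma\le X\le\sigma$. There is a random matrix $\Gamma$, measurable with respect to $X_1,\dots,X_n$, such that*

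$$\Gamma\sigma\Gamma^*\le\sigma,\qquad\Gamma\sigma\Gamma^*\le n\sum_{i\le n}|X_i|,\qquad\mathbb E\|X-\Gamma X\Gamma^*\|_1^2\le\frac{25R^2}n.$$

*Proof.* Put $w_i=\sigma^{-1/2}|X_i|\sigma^{-1/2}$, and define

$$B_t=\Bigl(I+n\sum_{i\le t}w_i\Bigr)^{-1},\qquad\Gamma_t=\sigma^{1/2}(I-B_t)\sigma^{-1/2}.$$

Then $I=B_0\ge B_1\ge\dots\ge0$. By telescoping, there is a deterministic $t\in\{1,\dots,n\}$ for which $D=B_{t-1}-B_t$ satisfies $\mathbb E\operatorname{tr}(\sigma D)\le R/n$. Set $\Gamma=\Gamma_{t-1}$. The first two assertions hold because $(I-B_{t-1})^2$ is bounded by both $I$ and $n\sum_{i<t}w_i$.

The pairs $(\Gamma,X)$ and $(\Gamma,X_t)$ have the same law, so we may work with $X_t$. Write $X_t=\sigma^{1/2}x\sigma^{1/2}$, where $x$ is a contraction. In particular, $\|X_t\|_1\le R$. We have

$$\Gamma_tX_t\Gamma_t^*-\Gamma X_t\Gamma^*=\sigma^{1/2}\bigl[Dx(I-B_{t-1})+(I-B_t)xD\bigr]\sigma^{1/2}.$$

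Since $D^2\le D$, the Cauchy–Schwarz inequality bounds its trace norm by $2(R\operatorname{tr}(\sigma D))^{1/2}$.

Next, let $H=I-\Gamma_t$. The inequality $nw_t\le B_t^{-1}$ yields

$$\|H|X_t|^{1/2}\|_2^2=\operatorname{tr}(\sigma B_tw_tB_t)\le R/n.$$

Therefore

$$\|X_t-\Gamma_tX_t\Gamma_t^*\|_1=\|HX_t+X_tH^*-HX_tH^*\|_1\le\frac{2R}{\sqrt n}+\frac Rn.$$

Minkowski's inequality combines the two estimates into the last assertion. ∎

**Lemma A.2** (oracle inequality). *Under the hypotheses of Theorem 3.2, condition on the first $n$ samples. For every $z$,*

$$\mathbb E\|\hat f-f\|_{L^2_\mu}^2\le4\|A(\cdot)z-f\|_{L^2_\mu}^2+\frac{12\|z\|^2}{\theta n}.$$

*Proof.* Add one independent sample to the objective (3.1), and call the result $J$. Let $\ell_i(z)=\|A(y_i)z-Y_i\|_1$. Let $\bar z$ minimize $J$, and let $z^{(i)}$ minimize $J-\ell_i^2$. Adding (A.1) for these two objectives gives

$$3\|z^{(i)}-\bar z\|^2\le\ell_i(z^{(i)})^2-\ell_i(\bar z)^2.$$

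Hence $u=\ell_i(z^{(i)})-\ell_i(\bar z)$ is nonnegative. Because $\ell_i$ is $1$-Lipschitz, $3u^2\le u(2\ell_i(\bar z)+u)$. It follows that $\ell_i(z^{(i)})\le2\ell_i(\bar z)$. By exchangeability, the expected squared error equals

$$\frac1{n+1}\sum_i\mathbb E\,\ell_i(z^{(i)})^2\le\frac{4\,\mathbb EJ(\bar z)}{n+1}\le\frac{4\,\mathbb EJ(z)}{n+1}.\qquad∎$$

**Lemma A.3** (label stability). *The base estimator satisfies $\|\hat a\|_{\ell^r(\mathcal S_1)}\le\sqrt n\max_i\|Y_i\|_1$. Let $Q\ge\max(n,1/\gamma)$. If two sets of labels at the same points have norms at most $Q$ and differ by at most $\delta$, then*

$$\|\hat a-\hat a'\|_{\ell^r(\mathcal S_1)}\le7Q^{5/2}\delta^{\theta/8}.$$

*Proof.* Comparison with $z=0$ gives $\|\hat a\|\le\|\hat z\|\le\sqrt n\max_i\|Y_i\|_1$. This also proves the second assertion if $\delta\ge1$.

Let $\delta<1$. The normalization defining $\rho$ is $2/\gamma$-Lipschitz, so (F3) gives $\|\rho-\rho'\|_1\le4Q^{5/2}\delta^{1/2}$. By (F2), the two maps $z\mapsto\rho^{\theta/2}z\rho^{\theta/2}$ from $\mathcal S_r$ to $\mathcal S_1$ differ by at most $3Q\delta^{\theta/4}$.

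Both minimizers lie in the ball of radius $Q^{3/2}$. On this ball, the residuals have norm at most $2Q^{3/2}$ and differ by at most $4Q^{5/2}\delta^{\theta/4}$. The objectives thus differ by at most $16Q^5\delta^{\theta/4}$. Two applications of (A.1) give $3\|\hat z-\hat z'\|^2\le32Q^5\delta^{\theta/4}$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 3.2.* Finite-rank compressions of the $a_\nu$ converge in $\ell^1(\mathcal S_1)$. By Lemma A.3, we may assume that all $a_\nu$ act on one finite-dimensional subspace. Restrict further to the range of $\sigma=\sum_\nu|a_\nu|$. Since $-\sigma\le f(y)\le\sigma$, Lemma A.1 applies with $X_i=Y_i$.

Let $a_\nu^\pm$ be the positive and negative parts of $a_\nu$, and put $c_\nu^\pm=\Gamma a_\nu^\pm\Gamma^*$. Then

$$0\le c_\nu^\pm\le n^2R\,\rho,\qquad\sum_\nu\operatorname{tr}c_\nu^\pm\le R.$$

By (F1), there are contractions $U_\nu^\pm$ such that $c_\nu^\pm=\rho^{\theta/2}z_\nu^\pm\rho^{\theta/2}$, where

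$$z_\nu^\pm=(n^2R)^\theta\,U_\nu^\pm(c_\nu^\pm)^{1/r}(U_\nu^\pm)^*.$$

Hence $z=z^+-z^-$ satisfies $\|z\|\le2(n^2R)^\theta R^{1/r}=2n^{2\theta}R$ and $A(y)z=\Gamma f(y)\Gamma^*$. This $z$ depends only on the first $n$ samples. Lemmas A.1 and A.2 bound the expected squared error by $100R^2/n+48n^{4\theta}R^2/(\theta n)$. The claim follows because $\theta\le1/2$. ∎

### A.3. Proof of Theorem 3.3

**Step 1: the estimator.** Choose $s\in(0,1/p-1)$ and $0<\theta<\min(s/3,1/14)$ such that

$$\tfrac12-2\theta+(1-14\theta)(s-3\theta)\ge\alpha.\tag{A.2}$$

Take the weight $\omega$ from Lemma A.4 below, and let $\Sigma=\sum_\nu\omega(\nu)^{-1}$. Define $\varphi_\nu=\psi_\nu/(C_1\omega(\nu)^{3\theta})$, with $C_1$ so large that $\|\varphi_\nu\|_\infty^{1/\theta}\le\omega(\nu)^{-2}/\Sigma$. Then Assumption 3.1 holds, and Hölder's inequality gives

$$\sup_y\Bigl\|\sum_{\omega(\nu)>T}a_\nu\varphi_\nu(y)\Bigr\|_1\le T^{-\theta}\|a\|_{\ell^r(\mathcal S_1)}.\tag{A.3}$$

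Put $k_*=1+\lceil s/\theta\rceil$. We may assume $m\ge2k_*$. Set

$$n=\lfloor m/(2k_*)\rfloor,\qquad M=n^{1-14\theta},\qquad\gamma=M^{3\theta-s}.$$

Start from $g_0=0$. In round $k$, apply the base estimator to $2n$ fresh samples with labels $Y_i-g_{k-1}(y_i)$. Add $g_{k-1}$ to its output to obtain $\hat f_k$. Let $g_k$ consist of the terms of $\hat f_k$ with $\omega(\nu)\le M$. The final estimator is $\hat f_{k_*}$.

**Step 2: exact data.** Define

$$R_k=\gamma+C_1\sum_\nu\omega(\nu)^{3\theta}\|(f-g_k)_\nu\|_1.$$

By Lemma A.4, $R_0\lesssim1$, and the terms with $\omega(\nu)>M$ contribute $O(\gamma)$ to every $R_k$. For $d=f-\hat f_k$, Theorem 3.2 applied conditionally on earlier rounds gives

$$\mathbb E\|d\|_{L^2}^2\lesssim n^{4\theta-1}\,\mathbb ER_{k-1}^2.\tag{A.4}$$

By Lemma A.3, the coefficients of $d$ in the dictionary $\{\varphi_\nu\}$ have $\ell^r(\mathcal S_1)$ norm at most $2\sqrt nR_{k-1}$. So, by (A.3), discarding the terms with $\omega(\nu)>T=n^{1/\theta}$ changes $d$ by at most $2R_{k-1}/\sqrt n$. Apply Lemma A.5 with $\varepsilon=\theta^2$ to the remaining polynomial. With (A.4), this gives

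$$\mathbb E\sum_{\omega(\nu)\le M}\|d_\nu\|_1^2\lesssim n^{6\theta-1}\,\mathbb ER_{k-1}^2.$$

At most $\Sigma M$ indices satisfy $\omega(\nu)\le M$. The Cauchy–Schwarz inequality yields

$$\mathbb ER_k^2\lesssim\gamma^2+M^{1+6\theta}n^{6\theta-1}\,\mathbb ER_{k-1}^2\le\gamma^2+n^{-2\theta}\,\mathbb ER_{k-1}^2.$$

Since $n^{-s}\le\gamma$, we obtain $\mathbb ER_{k_*-1}^2\lesssim\gamma^2$. Now (A.4) and (A.2) prove (3.2) for $\delta=0$.

**Step 3: noisy data.** Compare the noisy and exact runs at the same points. Induction over the $k_*$ rounds with Lemma A.3 shows that all residual labels are bounded by a polynomial in $m$. It also shows that the final outputs differ uniformly by at most $Cm^{c_1}\delta^{c_2}$, where $c_2=(\theta/8)^{k_*}$. This estimate is deterministic and holds for every admissible error sequence.

Let $\kappa=(c_1+\alpha)/c_2$. Considering $\delta\le m^{-\kappa}$ and $\delta>m^{-\kappa}$ separately gives $m^{c_1}\delta^{c_2}\le m^{-\alpha}+m^\kappa\delta$. This proves (3.2).

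**Step 4: the lower bound.** Let $N=2m$. Embed $\ell_2^N$ isometrically in $\mathcal S_1$ by $x\mapsto(xe_0^*+e_0x^*)/2$, where $e_0$ is a unit vector orthogonal to $\mathbb R^N$. Draw a Haar orthogonal matrix $O$ and use the target (2.1) whose $v_j$ are the columns of $O$.

Fix the seed. Given the transcript, $O$ is uniform among the orthogonal matrices that agree with it on the span $E$ of the queries; this follows by induction over the queries. Thus $O$ and $O(2P_E-I)$ have the same conditional law, where $P_E$ is the orthogonal projection onto $E$. The corresponding targets are at distance at least $N^{-1/p}\sqrt{m/3}$. The expected error is at least half of this distance. ∎

### A.4. Technical lemmas

The next lemma is a weighted form of the summability argument in [10].

**Lemma A.4** (coefficient decay). *Let $0<s<1/p-1$. There are numbers $\omega_j>1$ tending to infinity such that $\omega(\nu)=\prod_j\omega_j^{\nu_j}$ satisfies*

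$$\sum_\nu\omega(\nu)^{-1}<\infty,\qquad\sup_{f\in\mathcal H_p(V)}\sum_\nu\omega(\nu)^s\|f_\nu\|<\infty.$$

*Moreover, $\|\psi_\nu\|_\infty\le C_\varepsilon\omega(\nu)^\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Every $f\in\mathcal H_p(V)$ is holomorphic and bounded by one on $\mathcal R(b)$ for $b_j=j^{-1/p}$. For any product of ellipses in this region with all $\chi_j>1$, the Legendre estimate of [10, 11] gives

$$\|f_\nu\|\le\prod_{j:\nu_j>0}\phi(\chi_j)(2\nu_j+1)\chi_j^{-\nu_j},\qquad\phi(\chi)=\frac{\pi\chi}{2(\chi-1)}.$$

Let $\chi=1+1/(2\|b\|_1)$. Choose $a>1$ with $as<1/p-1$. Then choose $j_0$ so that $t_j=6e\phi(\chi)j^{as}b_j$ satisfies $\sum_{j>j_0}t_j\le1/2$. Define $\omega_j=\chi^{1/(2s)}$ for $j\le j_0$ and $\omega_j=j^a$ otherwise. The first sum equals $\prod_j(1-\omega_j^{-1})^{-1}$, which is finite.

Let $\nu'$ be the part of $\nu$ beyond $j_0$. Use $\chi_j=\chi+\nu_j/(2b_j|\nu'|)$ on the support of $\nu'$ and $\chi_j=\chi$ elsewhere. This is admissible because $\sum_j(\chi_j-1)b_j\le1$. Using $k!\le k^k\le e^kk!$, we obtain

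$$\omega(\nu)^s\|f_\nu\|\le\prod_{j\le j_0}\Bigl[\phi(\chi)(2\nu_j+1)\chi^{-\nu_j/2}\Bigr]\cdot\frac{|\nu'|!}{\nu'!}\prod_{j>j_0}t_j^{\nu_j}.$$

The first factor is summable, and the second sums to at most two by the multinomial theorem. Finally, $\sup_{k\ge0}(2k+1)^{1/2}\omega_j^{-\varepsilon k}$ is finite for every $j$ and equals one for all large $j$. ∎

**Lemma A.5** (Bessel inequality in trace norm). *For every $\varepsilon>0$ and $T\ge1$, each $\mathcal S_1$-valued polynomial $d=\sum_{\omega(\nu)\le T}d_\nu\psi_\nu$ satisfies*

$$\Bigl(\sum_\nu\|d_\nu\|_1^2\Bigr)^{1/2}\le C_\varepsilon T^\varepsilon\|d\|_{L^2}.$$

*Proof.* We first show that polynomials of total degree at most $k$ satisfy

$$\sum_\nu\|d_\nu\|_1^2\le C_0^k\|d\|_{L^2}^2\tag{A.5}$$

with an absolute constant $C_0$. Let $d_A$ collect the terms with $\operatorname{supp}\nu=A$. Consider the multiaffine polynomial $P(\xi)=\sum_Ad_A\prod_{j\in A}\xi_j$, with values in $L^2$. If all $\xi_j\in\{0,1\}$, then $P(\xi)$ is a conditional expectation of $d$. Hence $\|P(\xi)\|_{L^2}\le\|d\|_{L^2}$ whenever all $\xi_j\in[0,1]$.

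By Bernstein's inequality, a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $\chi^k$ on $\mathcal E(\chi)$. Applying it along lines through the center of the cube bounds $P$ by $6^k\|d\|_{L^2}$ when all $\xi_j\in[-1,1]$. Applying it again to $t\mapsto P(t\xi)$, with Cauchy's formula on $|t|=1$, bounds each homogeneous part $P_l$ there by $18^k\|d\|_{L^2}$.

For $l\ge1$, assign the variables independently and uniformly to $l$ classes. Averaging over one sign per class, against the product of these signs, retains exactly the terms of $P_l$ with one variable in each class. A given term survives with probability $l!/l^l\ge e^{-l}$. The space $L^2(\mathcal U;\mathcal S_1)$ has cotype two [24], say with constant $C_2$. Applying cotype once per class gives

$$\sum_{|A|=l}\|d_A\|_{L^2}^2\le e^lC_2^{2l}18^{2k}\|d\|_{L^2}^2.$$

This is also true for $l=0$. At most $2^k$ indices have a given support $A$, and each satisfies $\|d_\nu\|_1\le\|d_A\|_{L^2}$. Summing over $l$ proves (A.5).

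Now let $\eta>0$, and choose $j_1$ with $\omega_j\ge e^{1/\eta}$ for $j>j_1$. Expand $d$ in Legendre polynomials of the first $j_1$ variables. There are $O((1+\log T)^{j_1})$ terms. Each coefficient has norm at most $\|d\|_{L^2}$ and degree at most $\eta\log T$ in the remaining variables. Apply (A.5) to each of them and take $\eta$ small. ∎

## Appendix B. Proofs for Section 4: Lower bounds under type and cotype assumptions

The following proposition is the core of the argument. It provides bounded functionals on the vertices of a graph whose increments are nearly biorthogonal, with a type constant that does not deteriorate as the accuracy improves.

**Proposition B.1** (nearly biorthogonal increments). *For $t\in(1,2)$, there is a constant $C_t$ with the following property. Let $\Delta,L\in\mathbb N$. Let $G$ be a finite graph of degree at most $\Delta$ whose girth is sufficiently large in terms of $(t,\Delta,L)$, and fix an orientation of each edge. Then there are a finite-dimensional space $W$ with type $t$ constant at most $C_t$, vectors $\phi_e\in W$, and functionals $\mathsf u_v,\mathsf d_e\in W^*$ such that*

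$$\|\phi_e\|\le1,\qquad\|\mathsf u_v\|\le2,\qquad\mathsf d_{e'}(\phi_e)=\mathbb 1_{e=e'},$$

*and, for every edge $e=vw$,*

$$(\mathsf u_w-\mathsf u_v)(\phi_e)=1,\qquad\|\mathsf u_w-\mathsf u_v-\mathsf d_e\|\le8L^{-1/2}.$$

### B.1. Supporting results for graphs of large girth

Let $H=\ell_2^L$ and let $S$ be its nilpotent shift. The set $Z$ of *sites* consists of the vertices of $G$ and its *arcs*, meaning both orientations of every edge. For $x\in H^Z$, write $\|x\|_\infty=\max_z\|x_z\|_H$. Define the *source* $\partial x\in H^Z$ by

$$(\partial x)_v=x_v-\sum_{u\sim v}x_{uv},\qquad(\partial x)_{vw}=x_{vw}-S(x_v-x_{wv}).\tag{B.1}$$

Eliminating the vertex values from $\partial x=\sigma$ gives

$$x_{vw}=\sigma_{vw}+S\sigma_v+S\sum_{u\sim v,\,u\ne w}x_{uv}.$$

Thus, sources propagate along nonbacktracking walks, with one application of $S$ per step. Since $S^L=0$, the map $\partial$ is bijective, and

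$$|\operatorname{supp}x|\le K_0\,|\operatorname{supp}\partial x|\quad\text{for some }K_0=K_0(\Delta,L).\tag{B.2}$$

**Lemma B.2** (nodal representation). *Let $I\subset Z$ have at most $T$ elements, and let the girth exceed $(2T+1)(2L+1)$. There are a set $\mathcal N\subset Z$, weights $w_z\ge1$ with $\sum_{z\in\mathcal N}w_z\le36T$, and a linear map $\Pi\colon H^{\mathcal N}\to H^Z$ such that*

$$\|\Pi h\|_\infty\le2\|h\|_\infty,\qquad|\operatorname{supp}\partial\Pi h|\le\sum_{z:h_z\ne0}w_z,$$

*and $x=\Pi(x|_{\mathcal N})$ whenever $\operatorname{supp}\partial x\subset I$.*

*Proof.* Let $U_0$ contain the vertices in $I$ and the endpoints of its arcs. Begin with the edgeless forest $F$ on $U_0$. While two components are within distance $2L+1$, add a shortest path between distinct components. Its interior avoids $F$, so $F$ remains a forest. The process stops with at most $2T(2L+1)$ edges.

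By the girth hypothesis, every path of length at most $2L+1$ between vertices of $F$ now lies in $F$. The $L$-neighborhood of $F$ therefore induces a forest, consisting of $F$ and trees attached to it.

Let $U$ consist of $U_0$ and the vertices of degree at least three in $F$. All leaves of $F$ belong to $U_0$, so $|U|\le4T$. The set $U$ divides $F$ into at most $|U|$ paths, called segments. Let $\mathcal N$ consist of $U$ and the arcs of $F$ that leave a vertex of $U$. Then $I\subset\mathcal N$.

Define $x=\Pi h$ as follows.

1. On $\mathcal N$, set $x=h$.
2. For each direction $u_0,\dots,u_l$ along a segment, set $x_{u_iu_{i+1}}=S^ih_{u_0u_1}$. At an interior vertex, sum the two incoming values.
3. Suppose $w$ has depth $1\le i\le L$ in a tree attached at $v$, and has parent $w'$. Set $x_w=x_{w'w}=S^ix_v$.
4. Set all remaining values to zero.

Then $\|x\|_\infty\le2\|h\|_\infty$, and substitution in (B.1) shows that $\partial x$ vanishes off $\mathcal N$. The map $\Pi$ is injective and $\partial$ is bijective. Comparing dimensions shows that the range of $\Pi$ is exactly $\{x:\operatorname{supp}\partial x\subset\mathcal N\}$. This proves the representation.

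A value at $u\in U$ creates sources only at $u$ and at the arcs of $F$ leaving $u$. Give it weight $1+\deg_Fu$. A value at $u_0u_1$ creates sources only at $u_0u_1$, $u_l$, and $u_lu_{l-1}$. Give it weight three. Since $\sum_{u\in U}\deg_Fu\le2|U|$, the total weight is at most $9|U|\le36T$. ∎

### B.2. Proof of Proposition B.1

**Step 1: the norm.** Choose $\beta>0$ with $1/2+3\beta<1/t$, and let $k=\lceil1/(2\beta)\rceil$. Let $n$ be a large integer depending only on $\beta$, and put $K=36n$. Choose $J\ge1$ with $K^J\ge K_0$. We require enough girth to apply Lemma B.2 with $T=nK^J$.

For $0\le j\le J$, define

$$\mathcal A_j=\{x\in H^Z:\|x\|_\infty\le K^{-\beta j},\ |\operatorname{supp}\partial x|\le K^j\}.$$

For $j<J$, let $|\cdot|_j$ be the norm with unit ball $\operatorname{conv}\mathcal A_j$. Let $|\cdot|_J$ be the norm of $\ell^{2/\beta}(Z;H)$. By (B.2), $|x|_J\le(K_0K^J)^{\beta/2}K^{-\beta J}\le1$ on $\mathcal A_J$. Define $W$ to be $H^Z$ with

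$$\|x\|_W^2=\min\Bigl\{\sum_{j=0}^J|x^{(j)}|_j^2:\ x=\sum_{j=0}^Jx^{(j)}\Bigr\}.$$

If $K^{2\beta}\ge2$, then the Cauchy–Schwarz inequality gives

$$\|x\|_\infty\le2\|x\|_W.\tag{B.3}$$

**Step 2: one scale.** Let $j<J$ and $\sum_{i\le n}|x_i|_j^2\le1$. We claim that $x=\sum_{i\le n}\epsilon_ix_i$ has a decomposition $x=x'+x''$ with

$$\mathbb E|x'|_{j+1}^2\le5(Kn)^{2\beta},\qquad|x''|_{j-k}\le2,\tag{B.4}$$

where $x''=0$ if $j<k$.

It suffices to treat $x_i=\lambda_ia_i$ with $a_i\in\mathcal A_j$ and $\sum\lambda_i^2\le1$. The general case follows by averaging decompositions and using convexity. Apply Lemma B.2 to the union of the source supports of the $a_i$. The total weight is at most $36nK^j=K^{j+1}$. Also, $\|x\|_\infty\le\sqrt nK^{-\beta j}$.

Call $z\in\mathcal N$ *large* if $\|x_z\|_H>n^\beta K^{-\beta j}$. By Hoeffding's inequality in Hilbert space [21], this has probability at most $2\exp(-n^{2\beta}/2)$. Let $\mathsf E$ be the event that the large sites have total weight at most $K^{j-k}$. Markov's inequality gives

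$$\mathbb P(\mathsf E^c)\le2K^{k+1}\exp(-n^{2\beta}/2)\le1/n$$

once $n$ is large in terms of $\beta$.

On $\mathsf E$, obtain $x''$ by applying $\Pi$ to the large values, and $x'$ by applying $\Pi$ to the others. The source of $x''$ has at most $K^{j-k}$ sites, and

$$\|x''\|_\infty\le2\sqrt nK^{-\beta j}\le2K^{-\beta(j-k)}.$$

Thus $x''\in2\mathcal A_{j-k}$ if $j\ge k$, and $x''=0$ otherwise. Similarly, $|x'|_{j+1}\le2(Kn)^\beta$. On $\mathsf E^c$, take $x'=x$ and $x''=0$, so that $|x'|_{j+1}\le\sqrt nK^\beta$. This proves (B.4).

**Step 3: type.** Decompose $x_1,\dots,x_n\in W$ optimally across the scales. Apply (B.4) below scale $J$. At scale $J$, use that $\ell^{2/\beta}(Z;H)$ has type two with a constant $C_\beta$. Each scale receives at most three contributions. Therefore

$$\mathbb E\Bigl\|\sum_{i\le n}\epsilon_ix_i\Bigr\|_W^2\le3\bigl(5(Kn)^{2\beta}+4+C_\beta^2\bigr)\sum_i\|x_i\|_W^2\le n^{6\beta}\sum_i\|x_i\|_W^2$$

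for large $n$. Grouping vectors into blocks and iterating shows that the type two constant on $M$ vectors is at most $(nM)^{3\beta}$.

If $\sum_i\|x_i\|_W^t\le1$, order the vectors so that $\|x_i\|_W\le i^{-1/t}$. The indices $2^l\le i<2^{l+1}$ contribute at most $n^{3\beta}2^{l(3\beta+1/2-1/t)}$ to the root mean square of the random sum. These terms are summable, so $W$ has type $t$ with a constant depending only on $t$.

**Step 4: the vectors and functionals.** Let $\mathbf h=L^{-1/2}(1,\dots,1)\in H$. For $e=vw$, define

$$\mathsf u_v(x)=\langle x_v,\mathbf h\rangle,\qquad\mathsf d_e(x)=\langle(\partial x)_{vw}-(\partial x)_{wv},\mathbf h\rangle.$$

Let $\phi_e$ have source $\mathbf h$ at the arc $vw$ and zero source elsewhere. By the girth hypothesis, every nonzero value of $\phi_e$ has the form $S^i\mathbf h$. Hence $\phi_e\in\mathcal A_0$. Its values at $w$ and $v$ are $\mathbf h$ and $0$, respectively, and $\mathsf d_{e'}(\phi_e)=\mathbb 1_{e=e'}$. Finally, (B.1) gives

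$$x_w-x_v-(\partial x)_{vw}+(\partial x)_{wv}=(I-S)(x_w-x_v-x_{vw}+x_{wv}).$$

Since $\|(I-S)^*\mathbf h\|_H=L^{-1/2}$, the remaining bounds follow from (B.3). ∎

### B.3. Proof of Theorem 4.1

**Step 1: the space.** Fix $m,L\in\mathbb N$ and put $N=2m$. Identify each input with its first $N$ coordinates. Choose a finite $L^{-1}$-net of $[-1,1]^N$ in the $\ell^\tau$ norm, and call each $m$-tuple of net points a *color*. Let $D$ be the number of colors.

Lemma B.3 below supplies a colored graph with enough girth to apply Proposition B.1 with $t=q'$. Let $E_e\subset\mathbb R^N$ be the span of the points in the color of the edge $e$. Define

$$V_{m,L}=\ell_\tau^N(W^*)\big/\operatorname{span}\{y\otimes\mathsf d_e:\ e\text{ an edge},\ y\in E_e\},$$

where $y\otimes\mathsf d=(y_j\mathsf d)_{j\le N}$. Let $V$ be the $\ell^2$ sum of all the spaces $V_{m,L}$. It is separable and reflexive.

Each $V_{m,L}^*$ is a subspace of $\ell_{\tau'}^N(W)$. By Kahane's inequality, $V^*$ has type $q'$. Consequently $V$ has cotype $q$. It also has nontrivial type, because this property passes between a space and its dual [13, Chapters 11 and 13].

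**Step 2: the targets.** For a vertex $v$, let

$$f_v(y)=\tfrac14N^{-1/p}\,[y\otimes\mathsf u_v]\in V_{m,L}.$$

By (2.1), $f_v\in\mathcal H_p(V)$. Let $e=vw$. If $y$ is within $L^{-1}$ of a point in the color of $e$, then the quotient relations and Proposition B.1 give

$$\|f_w(y)-f_v(y)\|\le\tfrac14N^{-1/p}\bigl(4L^{-1}+8NL^{-1/2}\bigr)\le3L^{-1/2}.\tag{B.5}$$

For $b\in E_e^\perp$, the functional $b\otimes\phi_e$ annihilates every quotient relation and has norm at most $\|b\|_{\tau'}$. Its value at $y\otimes(\mathsf u_w-\mathsf u_v)$ is $\langle b,y\rangle$. By duality,

$$\|f_w(y)-f_v(y)\|\ge\tfrac14N^{-1/p}\operatorname{dist}_\tau(y,E_e)\quad\text{for all }y.$$

Lemma B.4 now yields

$$\|f_w-f_v\|_{L^2}\ge\mathsf s:=\frac{N^{1/\tau-1/p}}{24\sqrt{\tau'}}.\tag{B.6}$$

**Step 3: the adversary.** Choose $L$ with $3L^{-1/2}\le\delta$. Fix an algorithm and its seed $\zeta$. Call a vertex $v$ *good* if $\operatorname{err}_\delta(f_v,\zeta)<\mathsf s/2$. Run the algorithm on the exact labels of $f_v$, and round its queries to the net. This assigns a color to $v$.

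Suppose that at least half of the vertices are good. Then the good vertices of some color $c$ have density at least $1/(2D)$. By Lemma B.3, two of them, $v$ and $w$, are joined by an edge of color $c$. By (B.5), the exact transcript for $f_v$ is an admissible noisy transcript for $f_w$. The resulting output is at distance less than $\mathsf s/2$ from both targets, contradicting (B.6).

Thus, for every seed, more than half of the vertices are not good. Some fixed vertex therefore has error at least $\mathsf s/2$ with probability at least $1/2$. Its expected error is at least $\mathsf s/4$. ∎

### B.4. Technical lemmas

**Lemma B.3** (colored expanders). *For each $D\in\mathbb N$, there is a degree $\Delta$ for which the following holds. There are $\Delta$-regular graphs of arbitrarily large girth, with edges colored by $D$ colors, such that every vertex set of density at least $1/(2D)$ spans an edge of every color.*

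*Proof.* Choose $\Delta\ge64D^4$ such that $\Delta-1$ is a prime congruent to $1$ modulo $4$. By [20], there are connected nonbipartite $\Delta$-regular graphs of arbitrarily large girth whose nontrivial eigenvalues have modulus at most $2\sqrt\Delta$. Let such a graph have $M$ vertices. The expander mixing lemma shows that every set of density at least $1/(2D)$ spans at least $\Delta M/(16D^2)$ edges. An independent uniform coloring therefore fails with probability at most $2^MDe^{-4DM}<1$. ∎

**Lemma B.4** (distance to a subspace). *Let $\tau\in(1,2)$, let $E\subset\mathbb R^N$ have dimension at most $N/2$, and let $y$ be uniform on $[-1,1]^N$. Then*

$$\bigl(\mathbb E\operatorname{dist}_\tau(y,E)^2\bigr)^{1/2}\ge\frac{N^{1/\tau}}{6\sqrt{\tau'}}.$$

*Proof.* Let $P$ be the orthogonal projection onto $E^\perp$. Then $\langle y,Py\rangle\le\operatorname{dist}_\tau(y,E)\|Py\|_{\tau'}$ and $\mathbb E\langle y,Py\rangle\ge N/6$. The rows of $P$ have Euclidean norm at most one, so Khintchine's inequality gives $(\mathbb E\|Py\|_{\tau'}^2)^{1/2}\le\sqrt{\tau'}N^{1/\tau'}$. The Cauchy–Schwarz inequality completes the proof. ∎
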